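# Error Analysis of Optimal Encoding in the ZFP Format

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case error bounds for ZFP compression of $d$-dimensional data grow like $(15/4)^d$. We determine how much of this growth is forced by the format. We keep the decoder, in the usual setting where its inverse transform is exact, and allow the encoder to round the $4^d$ coefficients of a block jointly. The smallest achievable worst-case error, measured in quantization steps, has exact order $\lambda^d$ for an explicit algebraic number $\lambda=2.01837\ldots$, and it equals $11/8$ for $d=1$. The upper bound of this order is not constructive. We also give a deterministic encoder that uses $O(16^d)$ real operations per block and has error at most $2.0193^d\sqrt{(d+1/2)\ln 2}$ steps. For $d\le4$, it meets an error tolerance, before the final floating-point conversion, with $d+1$ bit planes below that tolerance. The bound for truncation requires $2d$ such planes, and no encoder can manage with fewer than $d$.

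## 1. Introduction

Simulation codes use lossy compression to reduce the cost of storing and moving floating-point arrays. When a user prescribes an error tolerance, the compressor must retain enough bits to meet it on the least favorable input. The worst-case error bound therefore affects the cost of every block of data.

ZFP [11] transforms blocks of $4^d$ values and discards the trailing bit planes of the coefficients. Diffenderfer, Fox, Hittinger, Sanders, and Lindstrom [5] bounded the resulting error, and their analysis was extended to iterative methods in [6]. For a quantization step $\Delta$, the leading term of their bound is $\frac23(15/4)^d\Delta$. Fox and Lindstrom [7] removed the bias of truncation, which in effect rounds each coefficient to nearest and replaces $2/3$ by $1/2$. The factor $(15/4)^d$ is the infinity norm of the inverse transform, and no rule that rounds each coefficient separately can avoid it.

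However, the decoder does not depend on how the stored coefficients were chosen. This suggests a question that, to our knowledge, has not been considered: *what is the smallest worst-case error attained by any encoder for the existing decoder?* Write this error as $\mu_d\Delta$, in the decoder model of [5]. We prove that
$$\frac{\lambda^d}{\sqrt{2\pi \mathrm e}}\le\mu_d\le C\lambda^d,\qquad
\lambda=\frac{1+32\tau_*+25\tau_*^2}{4\sqrt{(1+\tau_*^2)(1+25\tau_*^2)}}=2.01837\ldots,$$
where $C$ is an absolute constant and $\tau_*$ is the positive root of $100\tau^4-75\tau^3-3\tau-4$. The format thus loses about $1.013$ bits of worst-case accuracy per dimension, whereas separate rounding loses $1.907$. We also give an explicit encoder that improves the best bound for separate rounding by factors greater than $2$ for $d=3$ and $3.3$ for $d=4$.

Our encoder combines known tools: Babai's nearest plane method [1], pessimistic estimators [16], and the multiplicativity of row norms under Kronecker products, as in [13]. The closest results we know concern neural networks: infinity-norm bounds for stochastic rounding with error feedback [18], and nearest plane rounding with Kronecker structure [2]. This approach misses the optimal order in two ways. Its base is slightly too large, and it loses a factor $\sqrt d$. We correct the base using stable lattices, following Regev and Stephens-Davidowitz [17] and Dadush [4]; see [10] for related recent work. We remove the factor $\sqrt d$ by moving large errors into directions that are cheap to quantize, in the spirit of Kashin representations [12].

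Section 2 describes the format, and Section 3 collects notation and lemmas. Section 4 analyzes explicit encoders. Section 5 determines the order of $\mu_d$ and derives bounds for the fixed precision and fixed accuracy modes. Section 6 evaluates the bounds for $d\le4$.

## 2. The ZFP Format

Let $n=4^d$ and $\epsilon_m=2^{1-m}$. As in [5], $k$ is the floating-point precision, $q$ is the block-floating-point precision, and $\beta$ is the number of stored bit planes. We take $q$ even; in practice it is $30$ or $62$. A block is decoded as follows.

*Step 1:* Read an exponent $e$ and the $\beta$ leading digits of $n$ negabinary integers with $q+2$ digits each. Set the other digits to zero.

*Step 2:* Apply the inverse decorrelating transform $L^{-1}$ along each dimension.

*Step 3:* Multiply by $2^{e-q+1}$ and convert to floating point, with relative error at most $\epsilon_k$.

Throughout, we use the model of [5]: overflow and underflow are excluded, and $\beta\le q-2d+2$, so that Step 2 is exact. Listing the columns of $L^{-1}$ in the order $4,1,3,2$ gives
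$$A=\frac14\begin{bmatrix}-1&4&-4&6\\5&4&4&2\\-5&4&4&-2\\1&4&-4&-6\end{bmatrix},\qquad \|A^{-1}\|_\infty=1,\qquad|\det A|=16 .$$
Put $A_d=A^{\otimes d}$ and $\Lambda_d=A_d\mathbb Z^n$. Before the final conversion, the decoded block is
$$\Delta A_dz,\qquad z\in\mathbb Z^n,\qquad \Delta=2^{e+3-\beta}.$$
The representable integers form the range from $-\frac23(2^{q+2}-1)$ to $\frac13(2^{q+2}-1)$. Since $\|A_d^{-1}\|_\infty=1$, a vector $z$ can be stored whenever
$$\|\Delta A_dz\|_\infty<\tfrac43\,2^{e+1}.\tag{2.1}$$
The quantity of interest is the covering radius
$$\mu_d=\max_{y\in\mathbb R^n}\ \min_{z\in\mathbb Z^n}\|A_dz-y\|_\infty .$$

**Proposition 2.1.** *(i) If each $z_j$ is a function of $c_j$ alone, where $c=A_d^{-1}y$, then $\sup_y\|A_dz-y\|_\infty\ge\frac12(15/4)^d$. (ii) $\mu_d>2^{d-1}$.*

*Proof.* The values of $z_j-c_j$ meet every class modulo $1$, so they form a set of diameter at least $1$. The first row of $A_d$ has absolute sum $(15/4)^d$, which gives (i).

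For (ii), cubes of side $2\mu_d$ centered on $\Lambda_d$ cover space, and $|\det A_d|=2^{dn}$. Hence $2\mu_d\ge2^d$. Equality would force the cubes to have disjoint interiors, which is impossible because $\Lambda_d$ contains the all-ones vector $\mathbf 1$. ∎

## 3. Preliminary Notation, Definitions, and Lemmas

We write $\preceq$ for the positive semidefinite order and $\circ$ for the entrywise product. By the Schur product theorem, $\circ$ is monotone on positive semidefinite matrices, as is $\otimes$. A random vector is *uniform modulo* a lattice if its image in the quotient torus is uniformly distributed.

### 3.1. Stable Lattices and Random Errors

A lattice is *stable* if its determinant is $1$ and every sublattice has determinant at least $1$ in its own span. We use the following published facts.

**(F1)** There is an absolute constant $c_0$ such that every stable lattice in $\mathbb R^N$ has Euclidean covering radius at most $\sqrt{c_0N}$. This is the bound in terms of the slicing constant in [17, §6], combined with the boundedness of that constant [9].

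**(F2)** Every lattice has a chain of sublattices $0=\Gamma_0\subset\dots\subset\Gamma_r=\Gamma$ such that the projection of $\Gamma_j$ orthogonal to $\Gamma_{j-1}$ is $s_j$ times a stable lattice, with $s_1<\dots<s_r$. Moreover, sublattices satisfy $\det(\Gamma'\cap\Gamma'')\det(\Gamma'+\Gamma'')\le\det\Gamma'\det\Gamma''$, where $\det\{0\}=1$ [17, §2].

**(F3)** If $X$ is uniform on a symmetric convex body and $p\ge2$, then $\|\langle u,X\rangle\|_{L^p}\le K_p\|\langle u,X\rangle\|_{L^2}$ for all $u$, where $K_p$ depends only on $p$ [14, Appendix III].

**Lemma 3.1.** *Let $0=a_0<a_1\le\dots\le a_N$ and $b_1,\dots,b_N>0$. If $\prod_{j\ge r}a_j\le\prod_{j\ge r}b_j$ whenever $a_r>a_{r-1}$, then $\sum a_j\le\sum b_j$.*

*Proof.* We have
$$\sum_j(b_j-a_j)\ge\sum_j a_j\ln\frac{b_j}{a_j}=\sum_r(a_r-a_{r-1})\sum_{j\ge r}\ln\frac{b_j}{a_j}\ge0 .\qquad∎$$

The next lemma turns (F1) into a bound in every direction.

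**Lemma 3.2.** *Every stable lattice $\Gamma\subset\mathbb R^N$ has a symmetric convex fundamental domain whose uniform distribution has covariance $\preceq c_1I$, where $c_1=c_0+1$.*

*Proof.* For positive definite $Q$, let
$$h(Q)=\int_{\mathbb R^N/\Gamma}\min_{v\in\Gamma}\,(x-v)^TQ(x-v)\,dx .$$
Apply (F2) to $Q^{1/2}\Gamma$, and let $N_j$ be the ranks of the successive projections. Rounding in these projections from last to first gives $h(Q)\le c_0\sum N_js_j^2$ by (F1).

Since $\Gamma$ is stable, a rank $r$ sublattice of $Q^{1/2}\Gamma$ has squared determinant at least the product of the $r$ smallest eigenvalues of $Q$. Equality holds for the whole lattice. Lemma 3.1 therefore applies to the numbers $s_j^2$, repeated $N_j$ times, and the increasing eigenvalues of $Q$. It gives $h(Q)\le c_0\operatorname{tr}Q$.

For almost every $x$, the minimizing $v$ is unique and locally constant in $Q$. By dominated convergence, $h$ is differentiable, and $\nabla h(Q)$ is the covariance of the Voronoi cell of $\Gamma$ in the metric $Q$.

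Now maximize $h(Q)+\ln\det Q$ subject to $\operatorname{tr}Q=N$. Since $h$ is bounded there, the maximum is attained at a positive definite $Q$, where $\nabla h(Q)+Q^{-1}=tI$ for some $t$. Multiplying by $Q$ and taking traces gives $tN=h(Q)+N\le c_1N$. This Voronoi cell is the required domain. ∎

The following standard argument (cf. [8]) passes from random inputs to all inputs.

**Lemma 3.3.** *Let $Y$ be uniform modulo $\Gamma$ in the span of $\Gamma$, and let $\|\cdot\|$ be a seminorm with $\Pr(\|Y\|\le t)>1/2$. Then every $x$ in the span has some $v\in\Gamma$ with $\|x-v\|\le2t$.*

*Proof.* The image $G$ of $\{\|y\|\le t\}$ in the torus has measure greater than $1/2$, so it meets $x-G$. ∎

We also need a form of hypercontractivity, with its usual proof [15, Chs. 9–10].

**Lemma 3.4.** *Let $X_1,X_2,\dots$ be finitely many independent vectors, each uniform on a symmetric convex body. Let $f$ be a sum of forms, each multilinear in $r$ distinct vectors $X_j$. For $p\ge2$,*
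$$\|f\|_{L^p}\le\big(K_p\sqrt{p-1}\big)^r\|f\|_{L^2}.$$

*Proof.* We may assume that each $X_j$ has identity covariance. Write $f=a+\langle b,X_1\rangle$, where $a$ and $b$ involve only the other vectors and have degrees $r$ and $r-1$.

For a random sign $\sigma$ and real $s,t$, we have $\|s+\sigma t\|_{L^p}^2\le s^2+(p-1)t^2$. Symmetry of $X_1$, the triangle inequality in $L^{p/2}$, and (F3) then give
$$\|f\|_{L^p}^2\le\|a\|_{L^p}^2+(p-1)K_p^2\sum_j\|b_j\|_{L^p}^2 .$$
Since $\|f\|_{L^2}^2=\|a\|_{L^2}^2+\sum_j\|b_j\|_{L^2}^2$, induction on the number of vectors finishes the proof. ∎

### 3.2. Weighted Bases for the ZFP Transform

Split $A=[A_-\,|\,A_0\,|\,A_+]$ into groups of one, two, and one columns. For $\tau\in[1/2,2]$, put $\alpha=40\tau^2/(1+25\tau^2)$ and $\delta=8/(1+25\tau^2)$, and define
$$B=[B_-\,|\,B_0\,|\,B_+]=\begin{bmatrix}-1/4&\sqrt{2\tau}&0&\alpha\\5/4&0&\sqrt{2/\tau}&\delta\\-5/4&0&\sqrt{2/\tau}&-\delta\\1/4&\sqrt{2\tau}&0&-\alpha\end{bmatrix},\qquad
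H=\begin{bmatrix}\frac1{\sqrt{2\tau}}&0\\0&\sqrt{\frac\tau2}\end{bmatrix}\begin{bmatrix}1&-1\\1&1\end{bmatrix}.$$
Then $\det H=1$, $A_-=B_-$, and $A_0=B_0H$. Since $5\alpha+\delta=8$, the vector $A_+-B_+$ is a multiple of $A_-$.

The matrix $\Omega=\operatorname{diag}(1,\tau^2,\tau^2,1)/(2+2\tau^2)$ has trace $1$, and
$$B^T\Omega B=\nu\operatorname{diag}(\rho^{-1},1,1,\rho),\qquad \nu=\frac{2\tau}{1+\tau^2},\qquad\rho=\frac{32\tau}{1+25\tau^2}.\tag{3.1}$$
For $s>0$, let $S(s)=B\operatorname{diag}(s^{-1},1,1,s)B^T$. Its diagonal entries are
$$S_{11}=S_{44}=2\tau+\frac1{16s}+\alpha^2s,\qquad S_{22}=S_{33}=\frac2\tau+\frac{25}{16s}+\delta^2s.$$
Inverting (3.1) shows that one member of this family is diagonal:
$$S(1/\rho)=\nu\Omega^{-1}=\operatorname{diag}(4\tau,4/\tau,4/\tau,4\tau).\tag{3.2}$$

The difference $S_{11}-S_{22}$ has positive derivative in $\tau$. At $s=1$, clearing denominators shows that it vanishes exactly when
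$$(25\tau^2+32\tau+1)(100\tau^4-75\tau^3-3\tau-4)=0,$$
that is, at $\tau_*\in(0.8550,0.8551)$. At this point $\rho>1$, and all diagonal entries of $S(1)$ equal
$$\operatorname{tr}(\Omega S(1))=\nu(\rho^{-1}+2+\rho)=\lambda^2,\tag{3.3}$$
with $\lambda$ as in Section 1.

**Lemma 3.5.** *For $\tau\in[1/2,2]$ and $m\ge0$, the lattice $H^{\otimes m}\mathbb Z^{2^m}$ is stable.*

*Proof.* We use symmetry, as in [3]. Write $2\tau=4^t$ with $0\le t\le1$, and let $D=\{u\in\mathbb Z^2:u_1\equiv u_2 \pmod 2\}$. Our lattice is $D^{\otimes m}$ with coordinate $i\in\{0,1\}^m$ scaled by $2^{-t(m-|i|)-(1-t)|i|}$, where $|i|$ counts the ones in $i$.

Only finitely many sublattices have determinant at most $1$. By (F2), those of least determinant are closed under sums, so there is a largest one, $\Gamma'$. It is invariant under every isometry of the lattice, including $\operatorname{diag}(1,-1)$ in each tensor factor. These isometries distinguish all coordinates. Hence $\Gamma'$ spans a coordinate subspace $\mathbb R^J$.

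The basis $(1,1),(0,2)$ of $D$ gives a triangular basis of $D^{\otimes m}$ with diagonal entries $2^{|i|}$. Thus, if the first nonzero coordinate of a vector in $D^{\otimes m}$ is in position $i$, it is a multiple of $2^{|i|}$. An echelon basis shows that $\Gamma'$, before scaling, has determinant at least $\prod_{i\in J}2^{|i|}$.

Exchanging the two coordinates in every factor gives the second bound $\prod_{i\in J}2^{m-|i|}$. The geometric mean of these bounds, with weights $1-t$ and $t$, cancels the scaling. Hence $\det\Gamma'\ge1$. ∎

The next inequality is checked in Appendix A.

**Lemma 3.6.** *At $\tau=\tau_*$, we have $S(\rho^{-1/3})^{\circ3}\preceq0.995\,\lambda^4S(1/\rho)$.*

### 3.3. Levels in $d$ Dimensions

For a word $w\in\{-,0,+\}^d$, let $A_w=\bigotimes_j A_{w_j}$ and $B_w=\bigotimes_j B_{w_j}$. Let $m(w)$ be its number of zeros. Its *level* $\ell(w)$ is the number of plus signs minus the number of minus signs. For a common value of $\tau$,
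$$S(s)^{\otimes d}=\sum_ws^{\ell(w)}B_wB_w^T.\tag{3.4}$$

The columns of $A_w-B_wH^{\otimes m(w)}$ lie in the span of the columns of $A_{w'}$ with $\ell(w')<\ell(w)$. This gives the following property, even when $\tau$ is chosen separately for each word.

**(T)** Order the words by level. In the basis formed by the columns of all $B_w$, the lattice $\Lambda_d$ has a block upper triangular generator with diagonal blocks $H^{\otimes m(w)}$. The span of the columns up to any given level does not depend on the choices of $\tau$.

Only a narrow range of levels contributes at the scale $\lambda^d$.

**Lemma 3.7.** *There is a number $\theta_*$ with the following property. For any $\theta_1<\theta_*<\theta_2$, there are $\tau_1,\tau_2\in[1/2,2]$ and $\kappa<1$ such that, for every $d$, the diagonal entries of*
$$\sum_{\ell(w)\le\theta_1d}B_wB_w^T\ \ (\tau=\tau_1)\qquad\text{and}\qquad\sum_{\ell(w)>\theta_2d}B_wB_w^T\ \ (\tau=\tau_2)$$
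*are at most $\kappa^d\lambda^{2d}$.*

*Proof.* By the implicit function theorem, $S_{11}=S_{22}$ defines a smooth function $\tau(s)$ near $s=1$. Let $\Phi(s)$ be the common value, so that $\Phi(1)=\lambda^2$, and put $\theta_*=\Phi'(1)/\Phi(1)$.

For some $s$ slightly below $1$, we have $s^{-\theta_1}\Phi(s)<\lambda^2$. Take $\tau_1=\tau(s)$. By (3.4), the first sum is $\preceq s^{-\theta_1d}S(s)^{\otimes d}$, whose diagonal entries are $(s^{-\theta_1}\Phi(s))^d$. The second sum is treated in the same way, with $s$ slightly above $1$. ∎

## 4. Error Analysis of Explicit Encoders

### 4.1. Joint Rounding in $d$ Dimensions

Let $U$ be the $4\times4$ identity matrix with the additional entries $U_{23}=5/32$ and $U_{14}=-1/16$. Then
$$AU=\frac1{64}\begin{bmatrix}-16&64&-54&97\\80&64&74&27\\-80&64&74&-27\\16&64&-54&-97\end{bmatrix}.$$
Its largest Euclidean row norm is $\gamma=\sqrt{16701}/64<2.0193$. Put $U_d=U^{\otimes d}$, $M=A_dU_d$, and $\eta=\gamma^{-d}\sqrt{8\ln(2n)}$.

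Given $y\in\mathbb R^n$, the encoder sets $c=A_d^{-1}y$ and performs the following steps for $j=n,\dots,1$.

*Step 1:* Compute $t_j=c_j+\sum_{m>j}(U_d)_{jm}\xi_m$.

*Step 2:* Choose $z_j\in\{\lfloor t_j\rfloor,\lceil t_j\rceil\}$, with $\xi_j=z_j-t_j$, to minimize
$$\Psi_j=\sum_{i=1}^n\cosh\Big(\eta\sum_{m\ge j}M_{im}\xi_m\Big)\exp\Big(\frac{\eta^2}8\sum_{m<j}M_{im}^2\Big).$$

With running sums, this takes $O(n^2)$ real operations, counting exponentials.

**Theorem 4.1.** *In exact arithmetic, the encoder returns $z\in\mathbb Z^n$ with*
$$\|A_dz-y\|_\infty\le R_d:=\gamma^d\sqrt{(d+\tfrac12)\ln2}.$$

*Proof.* Since $U_d$ is unit upper triangular, $z-c=U_d\xi$. Thus $A_dz-y=M\xi$.

Suppose that $t_j$ were rounded randomly and without bias. Then $\xi_j$ would have mean zero and range of length at most $1$. Hoeffding's lemma gives $\mathbb E\cosh(a+b\xi_j)\le\cosh(a)\exp(b^2/8)$, so $\mathbb E\Psi_j\le\Psi_{j+1}$. The minimizing choice therefore satisfies $\Psi_j\le\Psi_{j+1}$.

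The rows of $M$ have norm at most $\gamma^d$. Hence
$$\tfrac12\exp(\eta\|M\xi\|_\infty)\le\Psi_1\le\Psi_{n+1}\le n\exp(\eta^2\gamma^{2d}/8).$$
Taking logarithms and substituting $\eta$ gives the result. ∎

### 4.2. Optimal Rounding in One Dimension

For $d=1$, a separate construction is optimal.

**Theorem 4.2.** $\mu_1=11/8$.

*Proof.* Write $y=(u_1+v_1,\ u_2+v_2,\ u_2-v_2,\ u_1-v_1)$, so that $\|y\|_\infty=\max_i(|u_i|+|v_i|)$. In these coordinates, $\Lambda_1=D\times\Gamma$. Here $D$ is as in Lemma 3.5, and $\Gamma$ is generated by $f=(\frac32,\frac12)$ and $g=(-\frac14,\frac54)$.

Modulo $\Gamma$ and a change of sign of $y$, the point $v$ lies in the triangle with vertices $0,f,g$. Subtract $f$ if $v_1\ge\frac58$, and subtract $g$ if $v_1<\frac58<v_2$. After another possible sign change,
$$|v_1|\le\tfrac78,\qquad0\le v_2\le\tfrac58 .$$
Modulo $D$, the point $u$ has representatives with absolute coordinates $(a,b)$ and $(1-a,1-b)$, where $0\le a\le\frac12$ and $0\le b\le1$.

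If $b+v_2\le\frac{11}8$, use $(a,b)$ and $v$. Otherwise $b>\frac34$ and $v_2>\frac38$, and there are three cases.

- If $|v_1|\le\frac38+a$, use $(1-a,1-b)$ and $v$.
- If $v_1>\frac38+a$, use $(a,b)$ and $v-f=(v_1-\frac32,\ v_2-\frac12)$.
- If $v_1<-\frac38-a$, use $(a,b)$ and $v+f-g=(v_1+\frac74,\ v_2-\frac34)$.

Each choice has norm at most $11/8$.

For the lower bound, take $u=(\frac12,\frac12)$ and $v=(f+g)/2$. Every representative has $|u_1|,|u_2|\ge\frac12$ and $v=\frac18(6j-m,\ 2j+5m)$ with $j,m$ odd. Both integer entries are odd. If both had magnitude at most $5$, then $32|j|=|5(6j-m)+(2j+5m)|\le30$, which is impossible. Hence $\max_i|v_i|\ge\frac78$. ∎

## 5. Error Bounds for the Optimal Encoder

### 5.1. The Order of the Optimal Error

We begin with a lower bound, an entropy version of the argument over lattice filtrations in [4].

**Theorem 5.1.** *For every $d\ge1$, $\ \mu_d\ge\lambda^d/\sqrt{2\pi\mathrm e}$.*

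*Proof.* Take $\tau=\tau_*$. Let $Y$ be uniform on a measurable fundamental domain of $\Lambda_d$ inside $[-\mu_d,\mu_d]^n$. Let $\xi$ be its coordinates in the basis formed by the $B_w$.

By (3.1), this basis is orthogonal for $\Omega^{\otimes d}$. A column of level $\ell$ has squared length $a_j=\nu^d\rho^{\ell}$, which increases with $\ell$. By (3.3), $\sum a_j=\lambda^{2d}$.

Let $J$ index the columns at or above some level. By (T), the vector $\xi_J$ is uniform modulo a lattice of determinant $1$. Its density is therefore at most $1$, and its differential entropy is nonnegative. The Gaussian upper bound on entropy gives
$$\prod_{j\in J}2\pi\mathrm e\,\mathbb E\xi_j^2\ge1 .$$
Apply Lemma 3.1 with $b_j=2\pi\mathrm e\,a_j\mathbb E\xi_j^2$. Since $\Omega^{\otimes d}$ is diagonal with trace $1$,
$$\lambda^{2d}\le2\pi\mathrm e\,\mathbb E\big[Y^T\Omega^{\otimes d}Y\big]\le2\pi\mathrm e\,\mu_d^2 .\qquad∎$$

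For the upper bound, we construct a random error whose coordinates have standard deviation $O(\lambda^d)$. A union bound would still lose $\sqrt d$. Instead, we replace the main part of this error by a bounded vector, using a classical Riesz product. The difference lies almost entirely in the low levels, where it can be rounded cheaply.

**Theorem 5.2.** *There is an absolute constant $C$ such that $\mu_d\le C\lambda^d$ for every $d\ge1$.*

*Proof.* It suffices to treat large $d$. The symbols $\rho$ and $S$ refer to $\tau_*$.

Choose $\theta_1<\theta_*<\theta_2$ with $0.995\rho^{\theta_2-\theta_1}<1$. Take $\tau_1,\tau_2,\kappa$ from Lemma 3.7, and increase $\kappa<1$ so that
$$\kappa\ge\max\{0.6,\ 0.995\rho^{\theta_2-\theta_1}\}.$$
Fix $p\ge2$ with $4^{1/p}\kappa^{1/2}<1$. For any random vector $V\in\mathbb R^n$,
$$\mathbb E\|V\|_\infty\le4^{d/p}\max_i\|V_i\|_{L^p}.\tag{5.1}$$
Thus, coordinatewise $L^p$ bounds of order $\kappa^{d/2}$ imply $\mathbb E\|V\|_\infty\to0$.

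*The random error.* Call $w$ *low* if $\ell(w)\le\theta_1d$, *high* if $\ell(w)>\theta_2d$, and *middle* otherwise. Define $B_w$ and $H$ using $\tau_1$, $\tau_2$, and $\tau_*$, respectively.

By Lemmas 3.2 and 3.5, there are independent vectors $X_w$, uniform on symmetric convex fundamental domains of $H^{\otimes m(w)}\mathbb Z^{2^{m(w)}}$, with covariances $\preceq c_1I$. Put
$$Z_w=c_1^{-1/2}\lambda^{-d}B_wX_w .$$
Let $Z^{\rm lo},Z^{\rm mid},Z^{\rm hi}$ be the three partial sums, let $Z$ be their total, and let $F$ be the span of the low columns.

By (T), $\sqrt{c_1}\lambda^dZ$ is uniform modulo $\Lambda_d$. Likewise, $\sqrt{c_1}\lambda^dZ^{\rm lo}$ is uniform modulo $\Lambda_d\cap F$ in $F$. Lemma 3.7, Lemma 3.4 with $r=1$, and (5.1) give
$$\mathbb E\|Z^{\rm lo}\|_\infty+\mathbb E\|Z^{\rm hi}\|_\infty\to0.\tag{5.2}$$

*A bounded replacement for the middle levels.* From now on, unqualified sums and products over words run over the middle words. Let $\Sigma_w$ be the covariance of $Z_w$, and let $\Sigma=\sum\Sigma_w$. By (3.4),
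$$\Sigma\preceq\lambda^{-2d}s^{-\theta_2d}S(s)^{\otimes d}\qquad(0<s\le1).\tag{5.3}$$
Taking $s=1$ shows that $\Sigma_{ii}\le1$. Define
$$\Pi_i=\operatorname{Im}\prod_w(1+\mathrm iZ_{w,i}),\qquad\text{so that}\qquad|\Pi_i|\le\exp\Big(\frac12\sum_wZ_{w,i}^2\Big).$$

Every entry of $B$ has square below $2.34<0.6\lambda^2$, and each row of $B_0$ has one nonzero entry. Hence $(\Sigma_w)_{ii}\le\kappa^d$. Symmetrization, Khintchine's inequality, and (F3) yield
$$\Big\|\sum_w\big(Z_{w,i}^2-\mathbb EZ_{w,i}^2\big)\Big\|_{L^p}\le C_p\Big(\sum_w(\Sigma_w)_{ii}^2\Big)^{1/2}\le C_p\kappa^{d/2}.$$
By (5.1), it follows that
$$\Pr(\|\Pi\|_\infty\le1.7)\to1,\tag{5.4}$$
since $\sqrt{\mathrm e}<1.7$.

*The difference is close to $F$.* Let $W_r$ be the sum, over all sets of $r$ distinct middle words, of the entrywise product of their vectors $Z_w$. Expanding the product gives
$$\Pi=Z^{\rm mid}-W_3+W_5-\cdots .$$
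By independence, the covariance of $W_r$ is the corresponding sum of entrywise products of the $\Sigma_w$. Each such product occurs $r!$ times in $\Sigma^{\circ r}$, and the remaining terms are positive semidefinite. Thus $\operatorname{Cov}W_r\preceq\Sigma^{\circ r}/r!$.

Use (5.3) with $s=\rho^{-1/3}$, followed by Lemma 3.6:
$$\Sigma^{\circ3}\preceq T:=\big(0.995\,\rho^{\theta_2}\lambda^{-2}\big)^dS(1/\rho)^{\otimes d}.$$
The matrix $T$ is diagonal by (3.2), and $\Sigma_{ii}\le1$. For every $r\ge3$, therefore,
$$\Sigma^{\circ r}\preceq T\circ\Sigma^{\circ(r-3)}\preceq T .$$

Let $P$ be the projection with kernel $F$ that fixes the columns of $B_w$, at $\tau_*$, for all $\ell(w)>\theta_1d$. By (3.4),
$$P\,S(1/\rho)^{\otimes d}P^T=\sum_{\ell(w)>\theta_1d}\rho^{-\ell(w)}B_wB_w^T\preceq\rho^{-\theta_1d}S(1)^{\otimes d},$$
where the sum includes the high words. Consequently, every coordinate of $PW_r$ has variance at most $\kappa^d/r!$. Lemma 3.4 and (5.1) now give
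$$\mathbb E\|P(Z^{\rm mid}-\Pi)\|_\infty\le\big(4^{1/p}\kappa^{1/2}\big)^d\sum_{r\ge3}\frac{(K_p\sqrt{p-1})^r}{\sqrt{r!}}\to0.\tag{5.5}$$

*Covering all inputs.* Modulo $F$, we have $Z=\Pi+P(Z^{\rm mid}-\Pi)+Z^{\rm hi}$. For large $d$, (5.2), (5.4), and (5.5) show that each of the events
$$\operatorname{dist}_\infty(Z,F)\le2,\qquad\|Z^{\rm lo}\|_\infty\le1$$
has probability greater than $1/2$.

Apply Lemma 3.3 with the seminorm $\operatorname{dist}_\infty(\cdot,F)$. Every $y\in\mathbb R^n$ is then within $4\sqrt{c_1}\lambda^d$ of $\Lambda_d+F$. Applying it again inside $F$, every point of $F$ is within $2\sqrt{c_1}\lambda^d$ of $\Lambda_d$. Hence $\mu_d\le6\sqrt{c_1}\lambda^d$ for large $d$. ∎

### 5.2. Fixed Precision and Fixed Accuracy

We now account for the finite coefficient range and for the encoder's freedom to choose the exponent. Below, $R$ is a guaranteed rounding error: $\mu_d$ for an optimal encoder, or $R_d$ for that of Section 4.1. We write $e_{\max}=\lfloor\log_2\|x\|_\infty\rfloor$.

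**Theorem 5.3.** *Let $\beta\le q-2d+2$.*

*(i) If $2^\beta\ge12R$, every nonzero block $x$ can be stored with $\beta$ planes so that its decoded value $\hat x$ satisfies*
$$\|\hat x-x\|_\infty\le\big(4R\epsilon_\beta(1+\epsilon_k)+\epsilon_k\big)\|x\|_\infty .$$
*If also $\beta\le k-2d+1$, the terms containing $\epsilon_k$ may be omitted.*

*(ii) If $2^\beta\ge24\mu_d$, there is a real block $x$ for which every stream with $\beta$ planes has error at least $\frac{12}7\mu_d\epsilon_\beta\|x\|_\infty$ before the final conversion.*

*Proof.* For (i), take $e=e_{\max}$ and round $x/\Delta$. Then $\Delta\le4\epsilon_\beta\|x\|_\infty$ and $R\Delta\le2^{e+1}/3$, so (2.1) holds. Conversion adds at most $\epsilon_k(\|x\|_\infty+R\Delta)$.

Before conversion, the decoded values are multiples of $4^{-d}\Delta$ with magnitude below $2^{e+2}$. They therefore fit in $\beta+2d-1$ bits, which proves the last assertion of (i).

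For (ii), put $\Delta=2^{3-\beta}=4\epsilon_\beta$. Choose $h$ with
$$\|h\|_\infty=\operatorname{dist}_\infty(h,\Delta\Lambda_d)=\mu_d\Delta\le\tfrac13,$$
and let $x=2\cdot\mathbf 1+h$. Streams with $e\ge0$ decode into $\Delta\Lambda_d$, which contains $2\cdot\mathbf 1$. Their error is thus at least $\mu_d\Delta$.

The mean of a decoded block is its coefficient of $\mathbf 1$, since all other columns sum to zero. For $e<0$ this mean is below $4/3$, whereas the mean of $x$ is at least $5/3$. The error is again at least $\mu_d\Delta$. Finally, $\|x\|_\infty\le7/3$. ∎

Part (i) replaces the leading term $\frac83(15/4)^d\epsilon_\beta$ of the constant $K_\beta$ in [5] by $4R\epsilon_\beta$. Under the stated conditions, the optimal leading term has order $\lambda^d\epsilon_\beta$.

In fixed accuracy mode, $\Delta$ is prescribed and $\beta=e+3-\log_2\Delta$ varies with the block. A tolerance of $2^g\Delta$ means that $g$ *extra planes* are stored below the tolerance.

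**Corollary 5.4.** *Measure errors before the final conversion. If $R\le2^g$, every block with $\|x\|_\infty\le2^{q-2d-2}\Delta$ can be stored within tolerance $2^g\Delta$. If $\mu_d>2^g$, some real block of norm $\mu_d\Delta$ cannot. For sufficiently large $q$, the least number of extra planes is therefore*
$$g_d=\lceil\log_2\mu_d\rceil=d\log_2\lambda+O(1).$$
*Moreover, $g_d\ge d$ for all $d$, and $g_d\le d+1$ for $d\le4$.*

*Proof.* If $\|x\|_\infty\le2^g\Delta$, store zero. Otherwise the rounded block has norm below $2\|x\|_\infty$. The exponent $e=e_{\max}+1$ then satisfies (2.1) and gives $\beta\le q-2d+2$.

Conversely, every stream decodes into $\Delta\Lambda_d$, whatever its exponent. The bounds on $g_d$ follow from Theorems 5.1 and 5.2, Proposition 2.1, and the inequality $R_d<2^{d+1}$ for $d\le4$. ∎

## 6. Numerical Values of the Bounds

Table 1 evaluates the error bounds in units of $\Delta$. The corresponding numbers of extra planes appear in parentheses.

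**Table 1.** Worst-case error bounds for $d\le4$.

| $d$ | Truncation [5], leading term | Rounding to nearest [7] | Section 4 | Lower bound for any encoder |
|---|---|---|---|---|
| 1 | 2.50 (2) | 1.875 (1) | 1.375 (1) | 1.375 (1) |
| 2 | 9.38 (4) | 7.04 (3) | 5.37 (3) | $>2$ (2) |
| 3 | 35.16 (6) | 26.37 (5) | 12.83 (4) | $>4$ (3) |
| 4 | 131.84 (8) | 98.88 (7) | 29.37 (5) | $>8$ (4) |

Relative to truncation, joint rounding removes two planes in three dimensions and three planes in four dimensions. Relative to rounding to nearest, it removes one and two. These are counts of bit planes; the length of the embedded code also depends on the data, and we have not measured it.

## 7. Conclusion

The factor $(15/4)^d$ in ZFP's error bounds comes from rounding coefficients separately. When the inverse transform is exact, the format itself has worst-case error of order $2.01837\ldots^d$ quantization steps. An explicit encoder for the existing decoder comes within one bit plane of the optimum for $d\le4$. Its quadratic cost need only be paid on blocks for which ordinary rounding misses the tolerance.

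Two questions remain. The first is whether $d$ extra planes suffice for $d=2,3,4$. Since $\lambda>2$, they cannot suffice for large $d$. The second is whether the order $\lambda^d$ can be attained in time polynomial in the block size, since Theorem 5.2 provides neither such an algorithm nor a practical constant.

## Appendix A. Proof of Lemma 3.6

The off-diagonal entries of the symmetric matrix $S(s)$ are
$$S_{14}=2\tau-\frac1{16s}-\alpha^2s,\qquad S_{23}=\frac2\tau-\frac{25}{16s}-\delta^2s,$$
$$S_{12}=S_{34}=-S_{13}=-S_{24}=\alpha\delta s-\frac5{16s}.$$
For $0.8550<\tau_*<0.8551$ and $s=\rho^{-1/3}\approx0.8898$, substitution gives, with errors below $0.001$,
$$S_{11}=3.828,\quad S_{22}=4.248,\quad S_{14}=-0.408,\quad S_{23}=0.430,\quad S_{12}=0.209 .$$
The absolute row sums of $S(s)^{\circ3}$ are therefore at most
$$3.83^3+0.44^3+2(0.22)^3<56.3,\qquad4.25^3+0.44^3+2(0.22)^3<76.9,$$
for the outer and inner rows, respectively. A symmetric matrix is bounded above by the diagonal matrix of its absolute row sums.

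On the other hand, $\lambda^4>16.59$, $4\tau_*>3.42$, and $4/\tau_*>4.67$. By (3.2), the diagonal matrix $0.995\lambda^4S(1/\rho)$ has outer entries above $56.4$ and inner entries above $77.0$. ∎
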